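# On the longest convex interpolant of the Cumulative Sum Diagram for unequally spaced design points

Claude

*Autonomous unpublished manuscript*

Running headline: Convex chains in the cusum diagram.

**Abstract**

We ask how many points of the cumulative sum diagram can be retained if the linear interpolant through them is to be convex. The errors are i.i.d. with mean zero, variance $\sigma^2$, a bounded density and an exponential moment. Suppose that the regression function $\mu$ has a continuous positive derivative, and that the design distribution is within $o(n^{-1/3})$ of one whose density $\lambda$ is bounded away from zero and infinity. Then the number is asymptotic to $\gamma\sqrt{n/\sigma}\int\sqrt{\mu'\lambda}$, where $\gamma$ is a positive absolute constant. If $\mu$ is constant, the problem is that of the longest convex subsequence of a random walk. The number is then of order $n^{1/4}$, and its limit law is given by a variational problem for Brownian local time along convex curves.

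Keywords: convex chain, greatest convex minorant, Hungarian representation, local time, monotone regressogram.

## 1 Introduction

A regressogram is increasing exactly when the cumulative sum diagram (CSD), interpolated linearly between the ends of the bins, is convex. Isotonic regression corresponds to one such interpolant, the greatest convex minorant (GCM). For a smooth, strictly increasing regression function it has on the order of $n^{1/3}$ knots; see Meyer & Woodroofe (2000). For a constant one it has about $\log n$, by Sparre Andersen (1954).

Another convex interpolant appears in Pal & Woodroofe (2006). Adapting an idea of Kiefer & Wolfowitz (1976), they show that the CSD interpolated at about $(n/\log n)^{1/3}$ equidistant indices is convex with high probability. From this they bound the distance between the CSD and the GCM for unequally spaced designs.

Their construction raises a question. If the knots may be chosen after seeing the data, how many can be kept? Call the maximum $K_n$. Under their conditions, and for errors with a bounded density, we prove that

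$$\frac{K_n}{\sqrt n}\longrightarrow \frac{\gamma}{\sqrt\sigma}\int_0^1\sqrt{\mu'(t)\lambda(t)}\,dt . \tag{1}$$

So the finest increasing regressogram has far more steps than the isotonic estimator. For a constant regression function we prove that $n^{-1/4}K_n$ has a positive and finite limit in distribution. The two exponents are related. A strictly increasing trend is comparable with the noise on stretches of $n^{2/3}$ observations. There are $n^{1/3}$ such stretches, and each supplies about $(n^{2/3})^{1/4}$ knots.

The closest earlier results concern independent points in the plane. Ambrus & Bárány (2009) show that the longest convex chain among $n$ uniform points in a triangle is asymptotic to a multiple of $n^{1/3}$. Bates & Sen (2026) give a variational formula for more general i.i.d. samples. For centered random walks with finite variance, Angel, Balka & Peres (2017) show that the longest *increasing* subsequence has length $n^{1/2+o(1)}$. We know of no earlier result, even on the order of magnitude, for the longest convex subsequence of a random walk or a CSD.

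We borrow the use of a superadditive Poisson model from Hammersley (1972), and the passage from a local constant to a variational problem from Deuschel & Zeitouni (1995). Chaining of Brownian local times over a class of curves is due to Bass & Burdzy (2001). The new difficulty here is that a chain lives on the fractal set where the diagram meets a convex curve, and the curve itself depends on the data.

Section 2 states the results and treats the local problem. Section 3 proves the theorems, and Section 4 gives applications.

## 2 Preliminary results

The design points $t_1\le\dots\le t_n$ lie in $[0,1]$, may depend on $n$, and have empirical distribution function $\Lambda_n$. We observe
$$Y_i=\theta_i+\epsilon_i,\qquad \theta_i=\mu(t_i).$$
Put $Z_j=Y_1+\dots+Y_j$ and $S_j=\epsilon_1+\dots+\epsilon_j$. Up to scale, the CSD consists of the points $(j,Z_j)$, $0\le j\le n$.

A *chain* is a set of these points lying on the graph of a convex function. Its *edges* join consecutive points, and $K_n$ is the largest size of a chain. Chains are unchanged if the $Y_i$ are shifted by a constant or multiplied by a positive one.

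**Assumptions:**

**A0** The $\epsilon_i$ are i.i.d. from a fixed law with mean $0$, variance $\sigma^2$, a bounded density, and a moment generating function finite near $0$.

**A1** $\sup_t|\Lambda_n(t)-\Lambda(t)|=o(n^{-1/3})$ for a distribution function $\Lambda$ with density $\lambda$ on $[0,1]$.

**A2** $\lambda$ is bounded away from $0$ and $\infty$.

**A3** $\mu'$ is continuous and positive on $[0,1]$.

**Theorem 1** *There is an absolute constant $\gamma\in(0,\infty)$ such that, under A0–A3, (1) holds in $L^1$. The same is true if chains are required to contain the first and last points of the CSD.*

The second theorem needs some notation. Let $W$ be a standard Brownian motion. Let $\ell_f(I)$ be the local time at zero of $W-f$ during $I$, normalized as an occupation density. Lemma 1 defines it simultaneously for all the curves we need. For a Lipschitz convex function $d$ on $[0,1]$, put

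$$\mathcal P(d)=\sup_g\ \inf_{\mathcal J}\ \sum_{J\in\mathcal J}\ell_{g-d}(J)^{3/4}\,g''(J)^{1/4}. \tag{2}$$

Here $g$ ranges over Lipschitz convex functions, $g''$ is a measure on $(0,1)$, and $\mathcal J$ ranges over finite partitions of $(0,1)$ into intervals. The infimum is the Hellinger integral $\int(d\ell_{g-d})^{3/4}(dg')^{1/4}$.

**Theorem 2** *Assume A0 with $\sigma=1$. Let $\theta_1\le\dots\le\theta_n$ be any array with $\sqrt n\max_i|\theta_i|$ bounded. Let $d_n$ be the linear interpolant of $d_n(j/n)=n^{-1/2}\sum_{i\le j}\theta_i$, and suppose that $d_n\to d$ uniformly. Then*
$$n^{-1/4}K_n\Rightarrow\kappa\,\mathcal P(d),$$
*with convergence of all moments. Here $\kappa\in(0,\infty)$ is an absolute constant and $0<\mathcal P(d)<\infty$ a.s.*

In the proofs $\sigma=1$. We write $\|\cdot\|$ for the supremum norm and $\|\cdot\|_p$ for the norm in $L^p(P)$. Constants $c,C$ may depend on the error law and on fixed parameters such as $p$, $V$ and $\eta$. Dependence on the parameter $R$ is always indicated. We use two classical consequences of A0.

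**Hungarian representation** (Komlós, Major & Tusnády, 1976). For $n\ge2$, the sums $S_1,\dots,S_n$ can be constructed along with $W$ so that, for every $p$, the event
$$\Omega_n=\Big\{\sup_{0\le t\le1}|S_{\lceil nt\rceil}-\sqrt nW(t)|\le C_p\log n\Big\}$$
has probability at least $1-n^{-p}$. We use the same $W$ for every $n$, with a different copy of the sums.

**Local limit theorem** (Petrov, 1975, Chapter VII). If $\varphi_l$ is the density of $S_l$, then $\sqrt l\,\varphi_l(x\sqrt l)$ converges uniformly to the standard normal density. In particular, $\varphi_l\le C/\sqrt l$ for all $l$.

### Local time along curves

Fix $V\ge1$. Let $\mathcal F$ consist of the differences of two convex functions on $[0,1]$ with slopes in $[-V,V]$. Write $\ell_f(t)=\ell_f([0,t])$. Let $Q_h$ be the maximum, over $f\in\mathcal F$, of the size of a subset of $\{t:|W(t)-f(t)|\le\sqrt h\}$ whose gaps are all at least $h$.

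**Lemma 1** *There is a version of $\ell_f(t)$ that is continuous on $\mathcal F\times[0,1]$. For all $p\geq1$ and $0<\delta,h\le1$,*
$$\Big\|\sup_f\ell_f(1)\Big\|_p\le C,\qquad \Big\|\sup_{\|f-\tilde f\|\le\delta}\|\ell_f-\ell_{\tilde f}\|\Big\|_p\le C\delta^{1/8},\qquad \|Q_h\|_p\le Ch^{-1/2}.$$

**Proof:** For fixed $f$, let $O$ be the time during which $|W-f|\le\delta$. Bounding the transition densities by their maxima gives $EO^k\le k!(C\delta)^k/\Gamma(1+k/2)$. Hence $\|O\|_k\le C\delta\sqrt k$. Tanaka's formula reads
$$\ell_f(t)=|W(t)-f(t)|-|f(0)|-\int_0^t\operatorname{sgn}(W-f)\,(dW-f'\,du).$$
It gives $\|\ell_f(1)\|_p\le C$.

If $\|f-\tilde f\|\le\delta$, the two signs differ only where $|W-f|\le\delta$. Integration by parts gives $\int(f'-\tilde f')^2\le C\delta$. The Burkholder–Davis–Gundy constant in $L^k$ for continuous martingales is $O(\sqrt k)$ (Barlow & Yor, 1982). Therefore
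$$\big\|\,\|\ell_f-\ell_{\tilde f}\|\,\big\|_k\le Ck^{3/4}\delta^{1/2}.$$

For $j\in\mathbb Z$, the subclass $|f(0)-j|\le2$ has $\delta$-nets of size $\exp(C\delta^{-1/2})$ (Bronshtein, 1976). Take $k=\lceil p+\delta^{-1/2}\rceil$. The largest increment between neighboring members of the $\delta$-net and the $\delta/2$-net then has $L^p$ norm at most $C\delta^{1/8}$. Chaining over dyadic $\delta$ gives the continuous version and the first two bounds on each subclass. Local time vanishes on the subclass unless $\|W\|\ge|j|-C$. So the bounds can be summed over $j$, by the Cauchy–Schwarz inequality.

For the last bound, take $f$ in a $\sqrt h$-net. Let $\tau_1$ be the first time that $|W-f|\le2\sqrt h$, and let $\tau_{i+1}$ be the first such time from $\tau_i+h$ on. Given the past at $\tau_i\le1-h$, the variable $h^{-1/2}\ell_f([\tau_i,\tau_i+h])$ has mean bounded below and second moment bounded above. Its conditional Laplace transform at $1$ is therefore at most $e^{-2c}$. It follows that
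$$P\big(\tau_{k+1}\le1,\ \ell_f(1)\le ck\sqrt h\big)\le e^{-ck}.$$
A union bound gives, for $x\ge1$,
$$P(Q_h>1+xh^{-1/2})\le P(\|W\|>x)+P\big(\sup_f\ell_f(1)>cx\big)+Cx\,e^{Ch^{-1/4}-cxh^{-1/2}}.$$
This proves the lemma. ∎

We record three consequences. First, by continuity, the occupation formula
$$\int_I1\{|W-f|\le u\}\,dt=\int_{-u}^u\ell_{f+x}(I)\,dx \tag{3}$$
holds simultaneously for all $f$, $I$ and $u$.

Second, put $Q_h^*=\sum_{r\ge0,\,2^rh\le1}Q_{2^rh}$. Suppose that $|W-f|\le\sqrt h$ at times $u_0<u_1<\cdots$. At most $Q_{2^rh}$ of the gaps are as long as $2^rh$. Thus
$$\sum_i\log_+\frac{u_i-u_{i-1}}h\le Q_h^*,\qquad \|Q_h^*\|_p\le Ch^{-1/2}. \tag{4}$$

Third, divide $(0,1]$ into *cells* $I_j=(jh,(j+1)h]\cap(0,1]$. Then, as $h\to0$,
$$\mathcal D_h:=\sup_{f\in\mathcal F}\sum_j\sup\Big\{|\ell_f(I_j)-\ell_{\tilde f}(I_j)|:\ \tilde f\in\mathcal F,\ \sup_{I_j}|f-\tilde f|\le h^{0.55}\Big\}\xrightarrow{P}0. \tag{5}$$
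To see this, rescale each cell and apply Lemma 1 with $\delta=h^{0.05}$ and $p$ large. The terms are then $o_P(\sqrt h)$ uniformly in $j$ and $f$. For each $f$, at most $2Q_h$ of them are nonzero.

### Moment bounds

Let $K_n^V$ be the largest size of a chain whose edges have slopes in $[-V/\sqrt n,V/\sqrt n]$. Let $K_n^{>V}$ be the largest size of a chain whose slopes are all at least $V/\sqrt n$, or all at most $-V/\sqrt n$. Then
$$K_n^V\le K_n\le K_n^V+2K_n^{>V}.$$

**Lemma 2** *Let $\theta_i$ be nondecreasing with $|\theta_i|\le V_0/\sqrt n$, where $V_0\ge1$. For $V\ge2V_0$,*
$$\|K_n\|_p\le Cn^{1/4},\qquad \|K_n^{>V}\|_p\le C\big(V^{-1/4}n^{1/4}+n^{6/25}\big),$$
*where $C$ depends only on $p$, $V_0$ and the error law.*

**Proof:** We first bound $K_n^V$ for fixed $V\geq V_0$. Take fixed indices with gaps $l_1,\dots,l_k$. The successive slopes are independent, with densities at most $C\sqrt{l_r}$. So the indices form a chain counted by $K_n^V$ with probability at most $\frac1{k!}\prod_r CV\sqrt{l_r/n}$.

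Let $\Xi$ be the sum of $e^k\prod_r\min(1,n/l_r^2)$ over all such chains. Since $\sum_l\sqrt l\min(1,n/l^2)\le Cn^{3/4}$,
$$E\Xi\le(n+1)\exp(CVn^{1/4}).$$
Every such chain satisfies
$$k\le\log\Xi+2\sum_r\log_+(l_r/\sqrt n).$$
Let $g$ interpolate its points $(i/n,Z_i/\sqrt n)$, extended linearly to $[0,1]$. On $\Omega_n$ we may apply (4) with $f=g-d_n$ and $h=n^{-1/2}$. Off $\Omega_n$ we use $K_n\le n+1$, here and below. With Markov's inequality for $\Xi$, this gives
$$\|K_n^V\|_p\le C_{p,V}\,n^{1/4}. \tag{6}$$

Next let $s=v/\sqrt n$, where $2V_0\le v\le n^{2/5}$. A chain with slopes at least $s$ that spans $l$ steps forces $S_{i+l}-S_i\ge sl/2$ for some $i$. The Hölder norm of $W$ of order $9/19$ has all moments. Hence on $\Omega_n$,
$$l\le\xi s^{-2}v^{1/10},$$
where $\xi\geq1$ has all moments and does not depend on $n$ or $v$. In particular, a chain with slopes at least $n^{-1/10}$ has at most $1+\xi n^{6/25}$ points.

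To treat slopes in $[s,2s]$, cut the indices into at most $v^2+1$ blocks of length $\lceil s^{-2}\rceil$. The chain meets at most $C\xi v^{1/10}$ of them. In each block, (6) applies with $V=3$. Using it with a moment of order $\max(20,2p)$, the maximum over blocks has $L^{2p}$ norm at most $Cv^{1/10}s^{-1/2}$. So the longest such chain has $L^p$ norm at most $Cv^{-3/10}n^{1/4}$.

Sum over $v=V,2V,4V,\dots$, and treat negative slopes in the same way. This proves the second bound. The first follows from it and (6). ∎

### The local problem

Let $\Pi$ be a set of points in a strip $(0,T]\times\mathbb R$, with finitely many in each bounded set. Let $k_\Pi(y,s,\Delta)$ be the largest number of them on the graph of a convex function that starts at $(0,y)$ and has slopes in $[s,s+\Delta]$.

Let $L(t)$, $t\ge0$, be the local time at zero of a standard Brownian motion, and let $\rho$ be its right-continuous inverse. Given $L$, take a Poisson process with intensity $dL(t)\,dy$, and let $\Pi_T$ be its part over $(0,T]$. The intensity is invariant under vertical shifts and shears. So
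$$m(T,\Delta)=E[k_{\Pi_T}(y,s,\Delta)\mid L]$$
does not depend on $y$ or $s$.

**Lemma 3** *There is a variable $\zeta\geq0$ with $P(\zeta>x)\le e^{-x/4}$ such that, for each $\eta>0$ and all $T,\Delta$,*
$$m(T,\Delta)\le\zeta+C_\eta L(T)+\eta\Delta. \tag{7}$$
*There is also a constant $\kappa\in(0,\infty)$ such that, as $R\to\infty$,*
$$R^{-1}m(\rho(Ru),R\Delta)\to\kappa u^{3/4}\Delta^{1/4}$$
*in probability, uniformly on bounded sets of $(u,\Delta)$.*

**Proof:** Given $L$, the expected number of $j$-point sets lying on an admissible graph is
$$\frac{\Delta^j}{j!}\int_{0=u_0<u_1<\dots<u_j\le T}\prod_{i=1}^j(u_i-u_{i-1})\,dL(u_1)\cdots dL(u_j).$$
Each gap is a sum of jumps of $\rho$, and different gaps use different jumps. A sum of positive numbers $x$ is at most the product of the numbers $1+x$. So the integrand is at most $e^{\Sigma(L(T))}$, where
$$\Sigma(u)=\sum_{v\le u}\log\{1+\rho(v)-\rho(v-)\}.$$
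Multiplying by $e^j$ and summing over $j$ gives
$$E[e^{k_{\Pi_T}}\mid L]\le\exp\big\{\Sigma(L(T))+2\sqrt{e\Delta L(T)}\big\}.$$
The Lévy measure of $\rho$ is a multiple of $x^{-3/2}dx$, so $Ee^{\Sigma(u)/4}=e^{Cu}$. Put $\zeta=\sup_u\{\Sigma(u)-4Cu\}$. Its tail bound is the maximal inequality for an exponential martingale. Jensen's inequality now gives (7).

Put $k_r=k_{\Pi_{\rho(r)}}(0,0,r)$. An optimal function can be continued from time $\rho(r)$ with slopes in $[r,r+r']$. By the strong Markov property and shear invariance,
$$k_{r+r'}\ge k_r+k'_{r'},$$
where $k'_{r'}$ is an independent copy of $k_{r'}$. Hence $Ek_r/r\to\kappa:=\sup_rEk_r/r$. This is positive, and it is finite by (7). Iterating the inequality and applying the law of large numbers gives $E(\kappa-k_r/r)_+\to0$. Since the means converge, $k_r/r\to\kappa$ in $L^1$.

The map $(t,y)\mapsto(a^2t,y/a)$ preserves the law of the point process. It multiplies local time by $a$ and slopes by $a^{-3}$. So $k_{\Pi_{\rho(u)}}(0,0,\Delta)$ has the law of $k_r$ with $r=u^{3/4}\Delta^{1/4}$. Conditioning on $L$ gives the pointwise convergence. Monotonicity in $u$ and $\Delta$ makes it locally uniform. ∎

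We need this approximation for many starting points and slopes at once. Fix $\eta>0$ and let $R\ge5$. Put
$$H_\Delta=R^{11}(1+\Delta),\qquad B_\Delta=(0,H_\Delta^{-2}]\times[-6H_\Delta,6H_\Delta].$$
Let $\mathcal G$ be the set of $(y,s,\Delta)$ such that $s$ and $\Delta\ge0$ are integers, $y\in H_\Delta^{-2}\mathbb Z$, and $|y|,|s|\le5H_\Delta$. For $x\ge0$, define
$$X(\Pi,x)=\sup_{\mathcal G}\Big\{\big|k_\Pi(y,s,\Delta)-\kappa x^{3/4}\Delta^{1/4}\big|+\Pi(B_\Delta)-\eta\Delta\Big\}+2\kappa x^{3/4}+3\eta ,$$
where $\Pi(B)$ is the number of points in $B$. The supremum is nonnegative. For all real $\Delta\ge0$ and $|y|,|s|\le H_\Delta$,
$$\big|k_\Pi(y,s,\Delta)-\kappa x^{3/4}\Delta^{1/4}\big|\le X(\Pi,x)+\eta\Delta. \tag{8}$$

To verify (8), note that the initial value of a convex function can be raised by up to $u$ by replacing the function on $[0,u]$ with a line segment. This preserves convexity, lowers the smallest slope by at most $1$, and loses only points over $(0,u]$.

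For the upper bound, compare with $s'=\lfloor s\rfloor-1$, $\Delta'=\lceil\Delta\rceil+2$ and the grid value just above $y$. For the lower bound, which is trivial if $\Delta<2$, compare with $s'=\lceil s\rceil+1$, $\Delta'=\lfloor\Delta\rfloor-2$ and the grid value just below $y$. In both cases take $u=H_{\Delta'}^{-2}$. The lost points lie in $B_{\Delta'}$ and $|\Delta-\Delta'|\le3$, which gives (8).

**Lemma 4** *As $R\to\infty$, $\ \sup_{T\le R^2}E\exp\{X(\Pi_T,L(T))/R\}\to1$.*

**Proof:** The variable is at most the sum of the nonnegative terms
$$\begin{aligned}
X_1&=\sup_{\Delta\geq0}\big\{|m(T,\Delta)-\kappa L(T)^{3/4}\Delta^{1/4}|-\eta\Delta/3\big\},\\
X_2&=\sup_{\mathcal G}\big\{|k_{\Pi_T}(y,s,\Delta)-m(T,\Delta)|-\eta\Delta/3\big\},\\
X_3&=\sup_{\Delta=0,1,\dots}\{\Pi_T(B_\Delta)-\eta\Delta/3\},\\
X_4&=2\kappa L(T)^{3/4}+3\eta.
\end{aligned}$$
By Hölder's inequality, it suffices to show that $Ee^{4X_i/R}\to1$ uniformly in $T$. Now $L(T)\le L(R^2)$, which has the law of $R|W(1)|$. This settles $X_4$.

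The count $\Pi_T(B_\Delta)$ is dominated by a mixed Poisson variable with mean $12L(1)$. Summing over $\Delta$ gives $Ee^{X_3}\le C$, and Jensen's inequality settles $X_3$.

By (7), both quantities compared in $X_1$ are at most $\zeta+CL(R^2)+\eta\Delta/6$. So $X_1\le\zeta+CL(R^2)$, and only $\Delta=O_P(R)$ can contribute. Lemma 3 gives $X_1/R\to0$ in probability, and the bound gives uniform integrability.

For $X_2$ we use a result of Boucheron, Lugosi & Massart (2000). Suppose $k$ is the size of the largest subset of an independent sample having a given hereditary property. Then
$$\log Ee^{\alpha(k-Ek)}\le(e^\alpha-\alpha-1)Ek\qquad\text{for all real }\alpha.$$
This extends to finite Poisson processes by binomial approximation. Take $\alpha=R^{-1/2}$. By (7),
$$E[e^{\alpha X_2}\mid L]\le\sum_{\mathcal G}2e^{\alpha^2m(T,\Delta)-\alpha\eta\Delta/3}\le CR^C\exp\{(\zeta+CL(R^2))/R\}.$$
Raise this to the power $4/\sqrt R$ and apply Jensen's inequality. ∎

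We now transfer the estimate to the random walk. From here on,
$$N=n^{1/4},\qquad w=n^{1/5}.$$

**Lemma 5** *For $l\le R^2N^2$ and numbers $a_i$ with $|a_i|\le2w$, put*
$$\Pi^{(n)}=\{(i/N^2,\,N(S_i-a_i)):1\le i\le l\},\qquad x_n=\frac{\#\{1\le i\le l:|S_i-a_i|\le w\}}{2wN}.$$
*There are numbers $\delta_R\to0$ such that, for $n\ge n_0(R,\eta)$ and all such $l$ and $a_i$,*
$$E\exp\{X(\Pi^{(n)},x_n)/R\}\le e^{\delta_R}.$$

**Proof:** Fix $R$. By Lemma 4, it is enough to show that the expectation tends to $E\exp\{X(\Pi_T,L(T))/R\}$ along any sequence with $l/N^2\to T$.

For $0=i_0<i_1<\dots<i_k$, the density of $(S_{i_1},\dots,S_{i_k})$ is at most $\prod_rC(i_r-i_{r-1})^{-1/2}$. Consider the number of $i\le tN^2$ for which $S_i$ lies in a prescribed interval of length $u/N$, which may depend on $i$. Its $k$th factorial moment is therefore at most
$$k!\,(Cu\sqrt t)^k/\Gamma(1+k/2).$$
So $x_n$ and $\Pi^{(n)}(B_\Delta)$ have exponential moments of every order, bounded uniformly in $n$ and $\Delta$.

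When the gaps are of order $N^2$ and the coordinates are $O(w)=o(N)$, the same density is asymptotic to $\prod_r\{2\pi(i_r-i_{r-1})\}^{-1/2}$. Consider joint moments of $x_n$ and of falling factorials of the counts in disjoint bounded rectangles. Terms with a repeated index carry an extra factor $1/(2wN)$ and vanish in the limit. The other terms form dominated Riemann sums for integrals of $\prod_r\{2\pi(u_r-u_{r-1})\}^{-1/2}$. By Kac's moment formula, these integrals are the corresponding moments for $(\Pi_T,L(T))$. The moments determine the law, so
$$(\Pi^{(n)},x_n)\Rightarrow(\Pi_T,L(T)).$$

Each term in the supremum defining $X$ is a.s. continuous at the limit. Indeed, the abscissae are distinct and positive, and no point is on the boundary of $B_\Delta$. Among the points together with $(0,y)$, no three are collinear and no chord has slope $s$ or $s+\Delta$.

It remains to control large $\Delta$. Counting chains as in Lemma 2 gives
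$$Ee^{4k_{\Pi^{(n)}}(y,s,\Delta)}\le\sum_j\binom lj\frac{(C\sqrt l\,\Delta N^{-3})^j}{j!}\le e^{C_R\sqrt\Delta}.$$
Also $\kappa x^{3/4}\Delta^{1/4}\le Cx+\eta\Delta/2$. So the term $U$ indexed by $(y,s,\Delta)$ satisfies $Ee^{2U}\le C_Re^{-\eta\Delta/2}$, which is summable over $\mathcal G$. This reduces the supremum to a fixed finite set with probability close to one, uniformly in $n$. It also makes $e^{X/R}$ uniformly integrable. ∎

## 3 The CSD and its longest convex chain

Until Theorem 2 is proved we work under its hypotheses. Fix $V\geq1$ with $V\geq\sqrt n\max_i|\theta_i|$ for all $n$. We draw the diagram as the points $(i/n,Z_i/\sqrt n)$, and use cells $I_j$ of length
$$h=\lfloor R^2\sqrt n\rfloor/n.$$

A *scheme* is a continuous convex function $g$ on $[0,1]$, together with numbers
$$-V\le s_0\le s_0+\Delta_0\le s_1\le s_1+\Delta_1\le\dots\le V,$$
such that $g$ has slopes in $[s_j,s_j+\Delta_j]$ on $I_j$. Given a scheme, let $k_j$ be the largest number of diagram points over $I_j$ on a convex graph that starts at $(jh,g(jh))$ and has slopes in $[s_j,s_j+\Delta_j]$. Put
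$$\mathcal E_{n,R}=\sup_{\text{schemes}}\ \sum_j\Big|\frac{k_j}N-\kappa\,\ell_{g-d_n}(I_j)^{3/4}\Delta_j^{1/4}\Big|.$$

**Proposition 1** *For every $\varepsilon>0$, $\ \lim_{R\to\infty}\limsup_{n\to\infty}P(\mathcal E_{n,R}>\varepsilon)=0$.*

**Proof:** We encode each scheme by a short list of straight lines, and take a weighted union bound over the lists. Fix $\eta$ and an integer $R\geq5$, and let $M=R^4$. All pathwise statements below are made on $\Omega_n\cap\{\|W\|\le\log n\}$, for large $n$. The coordinates of Lemma 5 are obtained by the magnification $(t,y)\mapsto(N^2t,N^3y)$, which multiplies slopes by $N$.

Given a scheme, put $f=g-d_n$. Call a cell *active* if it contains a time $i/n$ with $|Z_i-\sqrt ng(i/n)|\le2w$. At such a time $|W-f|\le\sqrt h$, so at most $2Q_h$ cells are active. In an inactive cell, $k_j=0$ and $\ell_f(I_j)=0$.

*The code.* Let $j_1$ be the first active cell. Given $j_r$, let $j_r'$ be the last cell $j<j_r+M$ with $N(s_j-s_{j_r})\le M$. Let $j_{r+1}$ be the first active cell after $j_r'$. This gives *runs* $[j_r,j_r']$, $r\le q$, which cover the active cells.

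In magnified coordinates, the *reference line* of run $r$ has slope $z_r=\lfloor Ns_{j_r}\rfloor$, and height $y_r=\lfloor N^3g(j_rh)\rfloor$ at the left end of the run. The *code* is the list $(j_r,j_r',z_r,y_r)_{r\le q}$.

Put $D_r=j_{r+1}-j_r$ and $E_r=z_{r+1}-z_r+1$. These are positive integers. Since $|y_1|\le n$, there are at most $n^4$ first entries. Given entry $r$ and the values $D_r,E_r$, convexity leaves at most $4R^2D_rE_r$ values for $y_{r+1}$. There are at most $M$ values for $j'_{r+1}$. Hence the weights
$$\omega=\prod_{r<q}(16R^2MD_r^3E_r^3)^{-1}$$
sum to at most $n^5$ over the deterministic set of all possible codes.

For each $r<q$, either $N(s_{j_{r+1}}-s_{j_r})>M$ or $D_r\ge M$. The first case occurs at most $2VN/M$ times. For the second, choose in each cell $j_r$ a time that witnesses its activity. If $D_r\ge M$, the corresponding gap is at least $D_rh/2$. So, with $h'=Mh/2$, the definition of $Q_{h'}$ and (4) give
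$$q\le1+2VN/M+Q_{h'},\qquad \sum_r\log D_r\le q\log M+Q^*_{h'}.$$
Also $\sum_r\log E_r\le q\log M+\sum_rE_r/M$, and $\sum_rE_r\le2VN+q$. Therefore the code of every scheme satisfies
$$\log(1/\omega)\le C(1+N/M+Q^*_{h'})\log R. \tag{9}$$

*The union bound.* Fix a code. A cell in one of its runs is *hit* if it contains a diagram point within vertical distance $w/\sqrt n$ of the reference line. Let $\tau_j$ be the first such index. The differences between the later values $Z_i$ in that cell and the line, on the scale of $Z$, have the form $S_i'-a_i$. Here $S'$ is a fresh walk, and the $a_i$ are known at $\tau_j$ with $|a_i|\le w+C_R\le2w$.

Let $x_j$ and $X_j$ be the resulting variables of Lemma 5. Set both to zero for all other cells. Conditioning successively at the $\tau_j$ gives
$$E\exp\Big\{\sum_jX_j/R-\delta_R\,\#\{\text{hit cells}\}\Big\}\le1.$$
So with probability at least $1-1/n$, every code satisfies
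$$\sum_jX_j\le R\delta_R\,\#\{\text{hit cells}\}+R\log(n^6/\omega). \tag{10}$$

*Return to the scheme.* On a run, $g$ and all graphs admitted in the definition of $k_j$ lie within $C_R/\sqrt n$ of the reference line. So hit cells are active, and $k_j=0$ in cells that are not hit. In a hit cell, these graphs meet no diagram point before $\tau_j$.

In magnified coordinates relative to the line, the lowest admitted slope lies in $[0,M+1]$. The height of any admitted graph at $\tau_j$ lies between $0$ and
$$1+(M+1)^2R^2+R^2N\Delta_j\le H_{N\Delta_j}.$$
We apply (8) twice. For an upper bound on $k_j$, start from the height of an optimal graph at $\tau_j$. For a lower bound, start from the height reached by keeping slope $s_j$ until $\tau_j$. This gives
$$\big|k_j-\kappa x_j^{3/4}(N\Delta_j)^{1/4}\big|\le X_j+1+\eta N\Delta_j.$$

Sum over the hit cells, and use (9), (10) and the bounds $EQ_h\le CN/R$ and $EQ^*_{h'}\le CN/R^3$. With probability tending to one, all schemes satisfy
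$$\sum_j\big|k_j/N-\kappa(x_j/N)^{3/4}\Delta_j^{1/4}\big|\le2V\eta+U_{n,R}, \tag{11}$$
where $U_{n,R}\geq0$ and $\limsup_nEU_{n,R}\le C(\delta_R+1/R)$.

Finally, consider a cell in a run. Up to an error of $1$, the count $2wNx_j$ lies between the two values
$$n\int_{I_j}1\{|W-f|\le(w\pm C\log n)/\sqrt n\}\,dt.$$
Since $2w/\sqrt n\le h^{0.55}$, it follows from (3), (5) and Lemma 1 that $\sum_j|x_j/N-\ell_f(I_j)|\to0$ in probability, uniformly over schemes. By Hölder's inequality, we may replace $x_j/N$ by $\ell_f(I_j)$ in (11) at a cost $o_P(1)$. Let $n\to\infty$, then $R\to\infty$, then $\eta\to0$. ∎

**Proof of Theorem 2**

Let $\mathcal P_V(d)$ be (2) with the slopes of $g$ restricted to $[-V,V]$. We show that
$$K_n^V/N\to\kappa\mathcal P_V(d)\quad\text{in probability.} \tag{12}$$
Let $R=R_n\to\infty$ so slowly that $h\to0$ and $\mathcal E_{n,R}\to0$ in probability. By passing to subsequences, we may assume that $\mathcal E_{n,R}\to0$ and $\mathcal D_h\to0$ a.s. We then argue for a fixed outcome.

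*Upper bound.* Let $g_n$ interpolate an optimal chain, extended linearly to $[0,1]$. It defines a scheme with $s_j=g_n'(jh+)$ and $\Delta_j=g_n''(\operatorname{int}I_j)$. Hence
$$K_n^V/N\le\kappa\sum_j\ell_{g_n-d_n}(I_j)^{3/4}\Delta_j^{1/4}+o(1).$$
The sum vanishes if $|g_n(0)|$ is large. So along a further subsequence we may assume that $g_n\to g$ uniformly.

Fix a partition $\mathcal J$, and a compact interval $J'$ in the interior of each nondegenerate $J\in\mathcal J$. By Hölder's inequality, the cells inside $J'$ contribute at most $\ell_{g_n-d_n}(J')^{3/4}g_n''(J')^{1/4}$. By Lemma 1 and vague convergence of $g_n''$, the upper limit of this is at most $\ell_{g-d}(J)^{3/4}g''(J)^{1/4}$.

The remaining cells contribute at most $(2V)^{1/4}$ times the power $3/4$ of their total local time. The upper limit of this tends to zero as the $J'$ expand. So $\limsup K_n^V/N\le\kappa\mathcal P_V(d)$.

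*Lower bound.* Fix an integer $b$, a height $y$, and slopes $-V\le\alpha_0\le\dots\le\alpha_b\le V$. Let $J_i=((i-1)/b,i/b]$. Let $\mathcal H$ be the set of convex functions that start at $(0,y)$ and have slopes in $[\alpha_{i-1},\alpha_i]$ on $J_i$. Put
$$\beta_i=\alpha_i-\alpha_{i-1},\qquad \underline\ell_i=\inf_{\hat g\in\mathcal H}\ell_{\hat g-d}(J_i).$$
We claim that
$$\liminf K_n^V/N\ge\kappa\sum_i\underline\ell_i^{3/4}\beta_i^{1/4}. \tag{13}$$

We build a scheme $g_n$ from left to right, starting at $g_n(0)=y$ and spending slope in proportion to local time. Put $\psi_i=\beta_i/\underline\ell_i$, or $\psi_i=0$ if $\underline\ell_i=0$. Assign each cell to the $J_i$ containing its right end. The first cell assigned to $J_i$ has $s_j=\alpha_{i-1}$, and the later ones have $s_j=s_{j-1}+\Delta_{j-1}$.

Once $g_n(jh)$ is known, let $e_j$ be the local time of $W$ during $I_j$ at the constant level $(g_n-d_n)(jh)$. Set
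$$\Delta_j=\min(\psi_ie_j,\ \alpha_i-s_j),$$
and extend $g_n$ over $I_j$ by a function attaining $k_j$. Then $K_n^V\ge\sum_jk_j$, and
$$\sum_j|e_j-\ell_{g_n-d_n}(I_j)|\le\mathcal D_h\to0.$$

Every uniform limit point of $g_n$ belongs to $\mathcal H$. So the cells assigned to $J_i$ satisfy $\liminf\sum e_j\ge\underline\ell_i$. If $\psi_i>0$, these cells therefore satisfy $\sum\Delta_j=\min(\psi_i\sum e_j,\beta_i)\to\beta_i$, and
$$\sum e_j^{3/4}\Delta_j^{1/4}\ge\psi_i^{-3/4}\sum\Delta_j\to\underline\ell_i^{3/4}\beta_i^{1/4}.$$
Since $\mathcal E_{n,R}\to0$, this proves (13).

Now take any convex $g$ with slopes in $[-V,V]$. Choose $y=g(0)$, $\alpha_i=g'(i/b+)$ for $i<b$, and $\alpha_b=g'(1-)$. All members of $\mathcal H$ are within $2V/b$ of $g$. For large $b$, the sum in (13) is thus at least
$$\sum_i\ell_{g-d}(J_i)^{3/4}g''(J_i)^{1/4}-(2V)^{1/4}\mathcal D_{1/b}^{3/4}.$$
Let $b\to\infty$ along a sequence on which $\mathcal D_{1/b}\to0$ a.s., and take the supremum over $g$. This proves (12).

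For positivity, note that $d(0)=0$, so $\ell_{-d}(1)>0$ a.s. by the Cameron–Martin theorem. Take $b=1$ and $y=\alpha_0=0$ in (13). By Lemma 1, $\underline\ell_1>0$ when $\alpha_1>0$ is small enough. Hence $\mathcal P_V(d)>0$ a.s.

Finally, $\mathcal P_V(d)\uparrow\mathcal P(d)$ as $V\to\infty$. By Lemma 2 and Fatou's lemma, $\mathcal P(d)$ is finite. The same lemma removes the restriction on slopes in (12) and gives convergence of moments. ∎

For Theorem 1 we must join chains from different parts of the sample. Assume A0–A3 and put $\bar\mu=\mu\circ\Lambda^{-1}$. This function is Lipschitz, with $\bar\mu'\ge c_1>0$ a.e., and
$$\max_i|\theta_i-\bar\mu(i/n)|=o(n^{-1/3}). \tag{14}$$

Suppose $(i,Z_i)$ lies on the graph of a convex function $g:\mathbb R\to\mathbb R$. Call the point *$D$-safe* for $g$ if the right tangent to $g$ at $i$ lies on or below every diagram point $(i',Z_{i'})$ with $|i'-i|\ge Dn^{2/3}$.

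**Lemma 6** *For a block $I$ of $\lfloor n^{2/3}\rfloor$ consecutive indices, let $U_I$ be the maximum over $g$ of the number of diagram points over $I$ that lie on $g$ and are not $D$-safe. For large $D$,*
$$\limsup_n\ \max_I\ n^{-1/6}EU_I\le CD^{-1/4}.$$

**Proof:** Let $a$ be the first index of $I$. Apply Kolmogorov's inequality on dyadic ranges around $a$. Outside an event of probability $CD^{-3}$,
$$|S_{i'}-S_i|\le\tfrac18c_1Dn^{-1/3}|i'-i|\quad\text{for all }i\in I,\ |i'-i|\ge Dn^{2/3}.$$
Suppose this holds, and put $s=c_1Dn^{-1/3}/4$. By (14), every such chord to the right of $i$ has slope at least $\theta_a+s$. Every such chord to the left has slope at most $\theta_a-s$.

An unsafe point therefore has tangent slope outside $[\theta_a-s,\theta_a+s]$. So the unsafe points form two chains, one with all slopes above this interval and one with all slopes below it.

Subtract $\theta_a$ from the observations in $I$. Lemma 2 then applies to the block, with $V_0$ independent of $D$ and $V$ of order $D$. It bounds the expected size of the two chains by $C(D^{-1/4}+o(1))n^{1/6}$. By Lemma 2 and the Cauchy–Schwarz inequality, the exceptional event contributes at most $CD^{-3/2}n^{1/6}$. ∎

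**Proof of Theorem 1**

Let $F(\beta)=\kappa E\mathcal P(d)$ for $d(t)=\beta t^2/2$. Fix a large real $T$. Cut $\{1,\dots,n\}$ into windows of $\lfloor Tn^{2/3}\rfloor$ indices, the last possibly shorter. Let $K_{n,r}$ be the size of a longest chain in window $r$. These variables are independent, and $\|K_{n,r}\|_2\le C_Tn^{1/6}$ by Lemma 2.

Suppose $\bar\mu$ is differentiable at $u\in(0,1)$, and consider the window containing $\lceil un\rceil$. After subtracting a constant, (14) shows that Theorem 2 applies to it with $d(t)=T^{3/2}\bar\mu'(u)t^2/2$. Dominated convergence gives the limit of $n^{-1/2}\sum_rEK_{n,r}$. The variance of $\sum_rK_{n,r}$ is $O(n^{2/3})$. Hence
$$n^{-1/2}\sum_rK_{n,r}\to\Gamma_T:=T^{-3/4}\int_0^1F\big(T^{3/2}\bar\mu'(u)\big)\,du\quad\text{in }L^1.$$
Clearly $K_n\le1+\sum_rK_{n,r}$.

For the other direction, take a convex function through a longest chain in each window, and let $D=\sqrt T$. Keep the points of these chains that are $D$-safe and at distance at least $Dn^{2/3}$ from both ends of their window.

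The tangent at a kept point lies on or below every other kept point. Within a window this follows from convexity, and across windows from safety. The maximum of these tangents is therefore a convex function through all the kept points. It lies on or below $(0,0)$ and $(n,Z_n)$, so these two points can be added to the chain.

By Lemmas 2 and 6, the expected number of discarded points is at most $C(D^{-1/4}+D/T+o(1))\sqrt n$, with $C$ independent of $T$. Thus
$$\limsup_nE\big|K_n/\sqrt n-\Gamma_T\big|\le CT^{-1/8},$$
whether or not the end points are required. It follows that $\Gamma_T$ has a finite limit as $T\to\infty$, and that $K_n/\sqrt n$ converges to it in $L^1$.

The special case $\mu(t)=t$, $t_i=i/n$ shows that
$$\gamma:=\lim_{\beta\to\infty}F(\beta)/\sqrt\beta \tag{15}$$
exists and is finite. In general, since $\bar\mu'$ is bounded above and below,
$$\lim_{T\to\infty}\Gamma_T=\gamma\int_0^1\sqrt{\bar\mu'(u)}\,du=\gamma\int_0^1\sqrt{\mu'(t)\lambda(t)}\,dt.$$

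To see that $\gamma>0$, return to the special case. Take blocks of $\lfloor n^{2/3}\rfloor$ indices separated by gaps of $\lceil Dn^{2/3}\rceil$. Keep the $D$-safe points of a longest chain in each block. As above, they form a single chain. Therefore
$$\gamma\ge\frac{F(1)-CD^{-1/4}}{D+1}.$$
Since $F(1)>0$, this is positive for large $D$. Dividing the observations by $\sigma$ gives (1) for general $\sigma$. ∎

## 4 Applications

**The finest monotone regressogram.** A chain of $k+1$ points containing both ends of the CSD is a division of the ordered sample into $k$ consecutive bins with increasing averages. The increase is a.s. strict. So under A0–A3, the largest possible number of bins obeys (1).

Equally spaced designs satisfy A1. So do, almost surely, the order statistics of an i.i.d. sample from $\lambda$. If the errors are independent of such a design, conditioning on it shows that (1) holds in probability.

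**Choice of design.** By the Cauchy–Schwarz inequality,
$$\int_0^1\sqrt{\mu'\lambda}\le\sqrt{\mu(1)-\mu(0)},$$
with equality exactly when $\lambda$ is a.e. proportional to $\mu'$. Among designs satisfying A1 and A2, the limit is thus maximized by spacing the *means* equally. Equal spacing of the design points is optimal only for linear $\mu$.

**Location of the knots.**

**Proposition 2** *Under A0–A3, the empirical distribution of the design points at the knots of any longest chain converges weakly, in probability, to the law with density proportional to $\sqrt{\mu'\lambda}$.*

**Proof:** Fix $t\in(0,1)$. After rescaling, the observations with $t_i\le t$ satisfy A0–A3, and so do those with $t_i>t$. By Theorem 1, the numbers of knots in the two parts are at most
$$\gamma\sqrt{n/\sigma}\int_0^t\sqrt{\mu'\lambda}+o_P(\sqrt n)\quad\text{and}\quad\gamma\sqrt{n/\sigma}\int_t^1\sqrt{\mu'\lambda}+o_P(\sqrt n).$$
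These bounds add up to $K_n+o_P(\sqrt n)$. So both are attained up to $o_P(\sqrt n)$. ∎

**Random walks.** Take $\theta_i=0$ in Theorem 2. For a random walk whose steps satisfy A0, the length of the longest convex subsequence, divided by $n^{1/4}$, converges in law to $\kappa\mathcal P(0)$. The limit does not depend on the step distribution. The same holds for the CSD of a constant regression function under any design. In this statement the end points of the chain are free.

## 5 Conclusion

The GCM uses only a small fraction of the knots that a convex interpolant of the CSD can have. Under A0–A3 the maximum is of order $\sqrt n$, and the design enters only through $\int\sqrt{\mu'\lambda}$. Without a trend the order is $n^{1/4}$. Both results come from one local rule: the number of available knots is proportional to the power $3/4$ of the local time multiplied by the power $1/4$ of the change in slope.

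The constants $\kappa$ and $\gamma$ are characterized by Lemma 3 and by (15), but we have not evaluated them. The proofs use the density of the errors throughout. For lattice errors many points can be collinear, and that case is not covered.
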